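\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\def\E{\mathbb{E}}
\def\N{\mathbb{N}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\Mc{\mathcal{M}}
\def\Sc{\mathcal{S}}
\def\eps{\varepsilon}

\title{Martingale Transport beyond the Spence-Mirrlees Condition:\\ Uniqueness and Universality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a converse to the martingale Brenier theorem on the line. A continuous performance function has a unique optimal plan for all finitely supported marginals only if this plan is always left-monotone or always right-monotone. If $c$ is $C^2$ and no $c_x(x,\cdot)$ is affine on an interval, then either one of $\pm c$ satisfies the martingale Spence-Mirrlees condition, or some shift $c(x+a,y)$ is \emph{universal}: every non-empty metrizable compact convex set is affinely homeomorphic to its set of optimal plans, for suitable compactly supported atomic marginals. No shift is needed for $xy^3$, for $|y-x|^p$ with $0<p\ne2$, or for a non-quadratic even $C^2$ function of $y-x$. For all these universal functions, monotonicity on a bounded number of points does not imply optimality, even when both marginals have bounded densities.
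\end{abstract}

\section{Introduction}

Brenier's theorem \cite{Br91} identifies the solution of the quadratic transport problem by a geometric property of its support. On the real line this solution is the increasing rearrangement, which is also optimal for many other criteria, for instance for every strictly convex cost of the displacement $y-x$.

Robust pricing leads to transport problems in which the plan must be a martingale \cite{HoNe12,BeHePe13,GaHeTo14}. Here the counterpart of the increasing rearrangement is the left-monotone plan of Beiglb\"ock and Juillet \cite{BeJu16}. Extending \cite{HeTo16}, Beiglb\"ock, Henry-Labord\`ere and Touzi \cite{BeHeTo17} showed that it is optimal whenever $c_x(x,\cdot)$ is strictly convex for all $x$. This is the \emph{martingale Spence-Mirrlees condition}. They also derived uniqueness of the left-monotone plan, for an atomless first marginal, from a barrier solution of the Skorokhod problem. Under this condition, therefore, one forbidden configuration of three points determines the optimizer.

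Much less is known for other performance functions. The functions $\pm|y-x|$ are studied in \cite{HoNe12,HoKl15,BeJu16}, and other powers in \cite{JoSh23}. For $|y-x|$, monotonicity of the two transport maps is known not to suffice for optimality \cite{HoNe12,JoSh23}. Examples of non-uniqueness, and of optimal kernels with three points, appear in \cite[Section 7]{BeJu16}. It is natural to ask whether these difficulties are exceptional, and whether a comparable theory exists for some other class of functions. This paper gives three answers.

First, uniqueness characterizes the monotone plans. If a continuous function has a unique optimizer for all finitely supported marginals, then this optimizer is always left-monotone or always right-monotone. Theorem \ref{thm:unique} describes these functions by an inequality.

Second, for large classes of functions outside the Spence-Mirrlees class, the set of optimizers can have any shape. This set is always compact, convex and metrizable. We call $c$ \emph{universal} if all such sets occur, up to affine homeomorphism, as the marginals vary and $c$ stays fixed. Thus every polytope occurs, and so do the disc and the Hilbert cube. We show that $xg(y)$ is universal whenever $g\in C^1$ is neither convex nor concave, and that $h(y-x)$ is universal whenever $h\in C^2$ is even and not quadratic (Theorem \ref{thm:main}). For a general $C^2$ function such that no $c_x(x,\cdot)$ is affine on an interval, we obtain a dichotomy: either one of $\pm c$ satisfies the Spence-Mirrlees condition, or a shift $c(x+a,y)$ is universal (Theorem \ref{thm:dichotomy}).

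Third, for these universal functions, no bounded number of points can play the role of the three points above. For every $N$ there is a non-optimal plan, concentrated on two graphs and with bounded marginal densities, which cannot be improved on any $N$ of its points (Theorem \ref{thm:monotone}).

The proofs start from an infinite chain of two-point kernels which we call a ladder. We replace each point of the chain by a small cluster, and show that a large family of supports obtained in this way carry only optimal plans. By choosing the distances inside the clusters, we then make the martingale and marginal constraints reproduce a prescribed system of linear equations.

The model for such a statement is the theorem of De Loera and Onn \cite{DeOn06}, by which every rational polytope is a three-way transportation polytope. Here there are two marginals on the line, the performance function is prescribed, and the convex set need not be a polytope. Perturbations of martingale plans with countable support were studied by Campi and Martini \cite{CaMa16}. Constructing the dual functions first and the marginals afterwards is a method used by De March \cite{DM18}.

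The marginals in our universality results are purely atomic. Some restriction of this kind is necessary: for $|y-x|^p$ with $p\le1$, the maximizer is unique if the first marginal has no atoms \cite[Proposition 2.9]{JoSh23}. We do not decide universality for every individual function. In particular the case $-|y-x|^p$, $p\le1$, remains open.

\section{Martingale optimal transport}

Throughout, $c:\R^2\to\R$ is continuous and all measures have compact support. We write $(X,Y)$ for the coordinates on $\R^2$, and $\Mc(\mu,\nu)$ for the set of probability measures $\P$ with marginals $\mu,\nu$ and $\E^\P[Y|X]=X$. This set is non-empty exactly when $\mu$ and $\nu$ are in convex order \cite{St65}, which is always understood. We study
\[
\Mc^*_c(\mu,\nu):=\operatorname*{argmax}_{\P\in\Mc(\mu,\nu)}\E^\P[c(X,Y)].
\]
In the weak topology this is a non-empty metrizable compact convex set.

A plan is \emph{left-monotone} if it is concentrated on a Borel set containing no three points $(x,y_1),(x,y_3),(x',y_2)$ with $y_1<y_2<y_3$ and $x<x'$. \emph{Right-monotone} plans are defined with $x>x'$. A \emph{competitor} of a probability measure $\P^0$ is a probability measure with the same marginals and the same conditional mean of $Y$ given $X$.

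\begin{Definition}
A Borel set $\Gamma\subset\R^2$ is $N$-monotone if $\E^{\P^0}[c]\ge\E^\P[c]$ whenever $\P^0$ is concentrated on at most $N$ points of $\Gamma$ and $\P$ is a competitor of $\P^0$. A plan is $N$-monotone if it is concentrated on such a set.
\end{Definition}

We use three known results. The first two are \cite[Lemma 1.11 and Theorem 1.5]{BeJu16}. The third is from \cite{BaPa22}, see also \cite{Wi23}, and is needed only in Section \ref{sect:monotone}.

\begin{Theorem}\label{thm:known}
{\rm(i)} Every $\P\in\Mc_c^*(\mu,\nu)$ is concentrated on a Borel set which is $N$-monotone for all $N$.

{\rm(ii)} $\Mc(\mu,\nu)$ contains exactly one left-monotone plan and exactly one right-monotone plan.

{\rm(iii)} If martingale plans supported in a fixed compact set are optimal for their own marginals and converge weakly, then the limit is optimal for its marginals.
\end{Theorem}

We call $q:\R\to\R$ an \emph{$x$-curve} if $q-c(x,\cdot)$ is affine. Optimality will always be verified by the following form of weak duality.

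\begin{Lemma}\label{lem:dual}
Let $\P^0$ have purely atomic marginals $\mu,\nu$, and let $\psi$ be $\nu$-integrable. For each atom $x$ of $\mu$, let $q_x$ be an $x$-curve with $q_x\le\psi$ on the atoms of $\nu$. Assume that $q_X(Y)=\psi(Y)$, $\P^0$-a.s. Then every competitor $\P$ satisfies $\E^\P[c]\le\E^{\P^0}[c]$, with equality if and only if $q_X(Y)=\psi(Y)$, $\P$-a.s.
\end{Lemma}

\begin{proof}
Given $X=x$, the affine function $q_x-c(x,\cdot)$ has the same expectation under both measures. Hence
\[
\E^\P[\psi(Y)-c\,|X=x]-\E^{\P^0}[\psi(Y)-c\,|X=x]=\E^\P[\psi(Y)-q_x(Y)|X=x]\ge0 .
\]
It remains to integrate with respect to $\mu$.
\end{proof}

\section{Performance functions with a unique optimal plan}

For $x<x'$ and $y_1<y_2<y_3$, write $y_2=\lambda y_1+(1-\lambda)y_3$ and $D:=c(x',\cdot)-c(x,\cdot)$, and set
\[
S(x,x';y_1,y_2,y_3):=\lambda D(y_1)+(1-\lambda)D(y_3)-D(y_2).
\]
This is the integral of $c$ against the \emph{exchange}
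\[
(\delta_{x'}-\delta_x)\otimes\big(\lambda\delta_{y_1}+(1-\lambda)\delta_{y_3}-\delta_{y_2}\big).
\]
Adding a multiple of an exchange alters neither marginals nor conditional means.

\begin{Theorem}\label{thm:unique}
For a continuous function $c$, the following are equivalent.
\begin{enumerate}
\item[\rm(i)] $\Mc_c^*(\mu,\nu)$ is a singleton for all finitely supported $\mu,\nu$.
\item[\rm(ii)] Either $S>0$ whenever $y_1<x<y_3$, or $S<0$ whenever $y_1<x'<y_3$.
\item[\rm(iii)] Either the left-monotone plan is the only optimizer for all compactly supported $\mu,\nu$, or the same is true of the right-monotone plan.
\end{enumerate}
\end{Theorem}

\begin{proof}
Replacing $c(x,y)$ by $c(-x,-y)$ swaps the two alternatives in (ii) and in (iii). Clearly (iii) implies (i).

Assume the first alternative of (ii). We follow the exchange argument of \cite{BeJu16,BeHeTo17}. Let a martingale plan be concentrated on a $3$-monotone set $\Gamma$. After removing a null set, each non-empty section $\Gamma_x$ either equals $\{x\}$ or has points strictly on both sides of $x$. Suppose that $(x,y_1),(x,y_3),(x',y_2)\in\Gamma$ with $x<x'$ and $y_1<y_2<y_3$. By decreasing $y_1$ or increasing $y_3$ within $\Gamma_x$, we may assume $y_1<x<y_3$. Then $S>0$, so the exchange improves a measure carried by these three points, a contradiction. Thus the plan is left-monotone, and (iii) follows from Theorem \ref{thm:known}.

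Now assume (i). Suppose that $S=0$ at a configuration with $y_1<x<x'<y_3$. Then some $x$-curve and some $x'$-curve agree at $y_1,y_2,y_3$. Take a martingale plan whose support is $\{x,x'\}\times\{y_1,y_2,y_3\}$. It is optimal by Lemma \ref{lem:dual}, and it remains so after adding a small multiple of the exchange. This contradicts (i). These configurations form a convex set, so $S$ has a constant sign on them. By symmetry we take it to be positive.

The larger set of configurations with $y_1<x<y_3$ is also convex. If $S$ is not positive there, it vanishes at one of them, and necessarily $x'\ge y_3$. Let $q_x,q_{x'}$ be curves which agree at $y_1,y_2,y_3$, and pick $y_4>x'$. Since $S(x,x';y_1,y_2,y_4)>0$, we have $q_{x'}(y_4)>q_x(y_4)$. Take a martingale plan in which $x$ charges exactly $y_1,y_2,y_3$ and $x'$ charges exactly $y_1,\dots,y_4$. Lemma \ref{lem:dual} with $\psi=q_{x'}$ shows that it is optimal. The exchange again contradicts (i).
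\end{proof}

\begin{Remark}\label{rem:SM}
Under the martingale Spence-Mirrlees condition, $D$ is strictly convex, so that $S>0$ everywhere. The proof shows that in this case the optimizer is the only $3$-monotone plan.
\end{Remark}

\section{Universal performance functions}

\begin{Definition}
The function $c$ is universal if, for every non-empty metrizable compact convex subset $C$ of a locally convex Hausdorff space, there are compactly supported, purely atomic $\mu,\nu$ such that $\Mc^*_c(\mu,\nu)$ is affinely homeomorphic to $C$. If $C$ is a polytope, we require moreover that $\mu,\nu$ can be taken finitely supported.
\end{Definition}

We say that $c$ is \emph{regular} on an open set if $c_x$, $c_y$ and $c_{xy}=c_{yx}$ exist and are continuous there. Let $g\in C^1(\R)$ have tangent $\ell$ at $x_0$. We say that $g$ \emph{crosses its tangent at $x_0$} if there are $u\le x_0\le v$ such that $g=\ell$ on $[u,v]$, and one of the functions $\pm(g-\ell)$ takes positive values arbitrarily close to $v$ on the right and negative values arbitrarily close to $u$ on the left. An ordinary inflection point is the basic example, with $u=v=x_0$.

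\begin{Theorem}\label{thm:main}
The following functions are universal.
\begin{enumerate}
\item[\rm(i)] Every $c$, regular on $\R^2$, such that $c_x(x_0,\cdot)$ crosses its tangent at $x_0$ for some $x_0$.
\item[\rm(ii)] A suitable shift $c(x+a,y)$ of every $c$, regular on $\R^2$, such that some $c_x(x_1,\cdot)$ is neither convex nor concave.
\item[\rm(iii)] $xg(y)$, where $g\in C^1(\R)$ is neither convex nor concave.
\item[\rm(iv)] $h(y-x)$, where $h\in C^2(\R)$ is even and is not a polynomial of degree at most two.
\item[\rm(v)] $|y-x|^p$ for $p>0$, $p\ne2$, and $-|y-x|^p$ for $p>1$, $p\neq2$.
\end{enumerate}
\end{Theorem}

\begin{Theorem}[Dichotomy]\label{thm:dichotomy}
Let $c$ be regular on $\R^2$, and assume that no $c_x(x,\cdot)$ is affine on a non-degenerate interval. Then exactly one of the following holds.
\begin{enumerate}
\item[\rm(i)] One of $\pm c$ satisfies the martingale Spence-Mirrlees condition, and every shift $c(x+a,y)$ has a unique optimizer for all compactly supported marginals.
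\item[\rm(ii)] Some shift $c(x+a,y)$ is universal.
\end{enumerate}
\end{Theorem}

\begin{proof}
The two cases exclude each other. If (ii) fails, then by Theorem \ref{thm:main} each $c_x(x,\cdot)$ is convex or concave, and by assumption strictly so. The two corresponding sets of $x$ are closed and disjoint, so one of them is $\R$. The Spence-Mirrlees condition is invariant under shifts, and we conclude by Theorem \ref{thm:unique}.
\end{proof}

We now isolate the configuration responsible for universality. For $a\ne b$, let $H[x;a,b]$ denote $c_x(x,\cdot)$ minus the affine function which agrees with it at $a$ and $b$. Primes denote derivatives in $y$.

\begin{Definition}\label{def:ladder}
Let $(z_k)_{k\ge0}$ and $(\xi_k)_{k\ge1}$ be bounded sequences, each term being at positive distance from the set of the other terms of its sequence. Assume that $\xi_k$ lies strictly between $z_{k-1}$ and $z_k$, and that $c$ is regular near $(\xi_k,z_{k-1})$ and $(\xi_k,z_k)$. Let $D_k$ be $c(\xi_{k+1},\cdot)-c(\xi_k,\cdot)$ minus its tangent at $z_k$. The two sequences form a ladder if:
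\begin{enumerate}
\item[\rm(a)] $\inf_{l>k}D_k(z_l)>0$ for every $k\ge1$;
\item[\rm(b)] for every $l\ge0$, the sums $D_{l+1}+\dots+D_k$, $k>l$, are bounded above by one negative constant on one neighborhood of $z_l$;
\item[\rm(c)] for every $k\ge1$, $H[\xi_k;z_{k-1},z_k]'$ is non-zero at $z_{k-1}$ and at $z_k$.
\end{enumerate}
\end{Definition}

In a ladder $D_k(z_{k-1})<0<D_k(z_{k+1})$. This is impossible under the Spence-Mirrlees condition, which makes $D_k$ convex or concave. The following result is proved in Sections \ref{sect:walls} and \ref{sect:real}.

\begin{Theorem}\label{thm:ladder}
A continuous function which admits a ladder is universal.
\end{Theorem}

In the rest of this section we show that all the functions of Theorem \ref{thm:main} admit ladders. Most of these ladders spiral around a single point.

\begin{Lemma}\label{lem:spiral}
Assume that $c_x$ is continuous on $\R^2$, and that $c$ is regular near $(x_0,y)$ for all $y\ne x_0$. Let $g$ be one of $\pm c_x(x_0,\cdot)$, let
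\[
z_1<z_3<\dots<x_0<\dots<z_2<z_0,
\]
and put $T_k(y):=(-1)^k\big(g(y)-g(z_k)-g'(z_k)(y-z_k)\big)$. If
\begin{equation}\label{spiral}
\inf_{l>k}T_k(z_l)>0\quad(k\ge0),\qquad T_k(z_{k-1})<0\quad(k\ge1),
\end{equation}
then $c$ admits a ladder.
\end{Lemma}

\begin{proof}
Write $g=\sigma c_x(x_0,\cdot)$ and put $\xi_k:=x_0-\sigma(-1)^k\eps_k$, where $\eps_k$ decreases strictly to $0$. We have
\[
D_k(y)=\int_{\xi_k}^{\xi_{k+1}}\big(c_x(x,y)-c_x(x,z_k)-c_{xy}(x,z_k)(y-z_k)\big)dx .
\]
Hence $D_k/(\eps_k+\eps_{k+1})\to T_k$ as $\eps_k\to0$, uniformly on $U:=[z_1-1,z_0+1]$ and uniformly in $\eps_{k+1}\in(0,\eps_k)$. So there are constants $\theta_k,C_k>0$ such that, for $\eps_k$ small, (a) holds, $D_k\le-\theta_k\eps_k$ near $z_{k-1}$, and $|D_k|\le C_k\eps_k$ on $U$. Choose the $\eps_k$ successively so that also $C_k\eps_k\le2^{-k}\theta_r\eps_r$ for $1\le r<k$. Then the sums in (b) are at most $-\theta_{l+1}\eps_{l+1}/2$ near $z_l$.

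Finally, $T_k(z_{k-1})\ne0$ and $T_{k-1}(z_k)\ne0$ say that (c) holds with $x_0$ in place of $\xi_k$. So (c) holds for small $\eps_k$, as do the requirements on the position of $\xi_k$ and on regularity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Theorem \ref{thm:ladder}, it suffices to find ladders.

(i) The functions $T_k$ do not change when an affine function is subtracted from $g$. We may therefore assume that $g=g'=0$ on $[u,v]$, with positive values accumulating at $v$ from the right and negative values accumulating at $u$ from the left. We choose the $z_k$ successively, so that $(-1)^kg(z_k)>0$ and $T_k(u),T_k(v)>0$.

Let $k$ be even. The function $r(z):=g(z)/(z-v)$ tends to $0$ as $z\downarrow v$, and takes positive values arbitrarily close to $v$. By the mean value theorem there are $z>v$, arbitrarily close to $v$, with $r(z)>0$ and $r'(z)>0$. For $z_k=z$ we get $g'(z)>0$ and
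\[
T_k(v)=(z-v)^2r'(z)>0,\qquad T_k(u)=T_k(v)+g'(z)(v-u)>0.
\]
As $z\downarrow v$, we have $T_k(z_{k-1})\to g(z_{k-1})<0$ if $k\ge1$, and $T_i(z)\to T_i(v)$ for $i<k$. Take $z$ so close to $v$ that it is below the previous even terms, that $T_k(z_{k-1})<0$, and that $T_i(z)\ge\frac12\min\{T_i(u),T_i(v)\}$ for all $i<k$. For odd $k$, apply the same argument to $-g(-\,\cdot)$. This gives \eqref{spiral}.

(ii) Let $g:=c_x(x_1,\cdot)$. Since $g'$ is not monotone, after a change of sign there is an interval $[A,B]$ on which the minimum of $g'$ is smaller than both $g'(A)$ and $g'(B)$. Let $[u,v]$ be a connected component of the set of minimizers, and let $\ell$ be the tangent at some $x_0\in[u,v]$. Then $g-\ell$ is non-decreasing on $[A,B]$ and vanishes there exactly on $[u,v]$. Thus $g$ crosses its tangent at $x_0$, and (i) applies to the shift with $a=x_1-x_0$.

(iii) Here $c_x(x,\cdot)=g$ for all $x$, so the preceding argument needs no shift.

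(iv) The function $g:=c_x(0,\cdot)=-h'$ is odd and not linear. Let $\ell$ be its tangent at $0$, and let $[-v,v]$ be the largest interval around $0$ on which $g=\ell$. Non-zero values of $g-\ell$ of one sign accumulate at $v$ from the right. By oddness, $g$ crosses its tangent at $0$.

(v) Let $p>1$, $p\ne2$, and $x_0=0$. For either sign of $c$ we may take, up to a positive factor, $g(y)=\operatorname{sgn}(p-2)\operatorname{sgn}(y)|y|^{p-1}$. With $z_k=(-\rho)^k$ we have $T_k(y)=\rho^{k(p-1)}T_0(y/z_k)$. Moreover $T_0(0)=|p-2|>0$ and $T_0(y)\to-\infty$ as $y\to-\infty$. Hence \eqref{spiral} holds for small $\rho>0$.

Finally let $c=|y-x|^p$ with $0<p\le1$. For $\rho\in(0,1)$ put
\[
\xi_k=\rho^k,\qquad z_k=\rho^k(1+\rho)/2,\qquad d_k=\rho^k(1-\rho)/2 .
\]
Then $D_k(z_k-d_kt)=d_k^pF(t)$, where $F(t):=|t-1|^p-|t+1|^p+2pt$. This function is odd and positive on $[2,\infty)$. Fix $\rho$ so close to $1$ that it is positive on $[1+\rho,\infty)$. The points $z_l$, $l>k$, correspond to $1+\rho\le t\le(1+\rho)/(1-\rho)$, which gives (a). All $y$ near $z_l$ correspond to $t\le-2$ for every $k>l$, so every term in (b) is negative, and the first is bounded away from $0$. Lastly, $c_{xy}\ge0$ off the diagonal, while the chord of $c_x(\xi_k,\cdot)$ over $z_k,z_{k-1}$ has negative slope. This gives (c).
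\end{proof}

\section{A family of optimal supports}\label{sect:walls}

From now on we fix a ladder. Put $Q_1:=c(\xi_1,\cdot)$ and $Q_{k+1}:=Q_k+D_k$. Then $Q_k$ is a $\xi_k$-curve, and $Q_k,Q_{k+1}$ have the same tangent at $z_k$. Set $\psi_k:=Q_{k+1}(z_k)$ for $k\ge0$.

By (a) and (b), there are a non-increasing positive sequence $(\eta_k)_{k\ge0}$ and disjoint open intervals $U_l\ni z_l$, contained in a bounded interval $U$, such that
\begin{equation}\label{margin}
Q_k\le\psi_l-3\eta_{k\wedge l}\quad\text{on }U_l,\qquad\text{whenever }l\notin\{k-1,k\}.
\end{equation}
Indeed, for $k\ge l+2$ we apply (b) to $Q_k-Q_{l+1}$. For the finitely many $k<l$ we use $\psi_l-Q_k(z_l)=\sum_{r=k}^{l-1}D_r(z_l)\ge\inf_{i>k}D_k(z_i)$ and continuity.

We also choose disjoint open intervals $O_k\ni\xi_k$, and shrink all these intervals to obtain three further properties. The interval $O_k$ is at positive distance from $U_{k-1}$ and $U_k$. The function $c$ is regular near the closure of $O_k\times(U_{k-1}\cup U_k)$. For $x\in O_k$, $a\in U_{k-1}$ and $b\in U_k$, the derivative $H[x;a,b]'$ keeps on $U_{k-1}$ and on $U_k$ the non-zero signs given by (c).

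We may then define signs $\sigma_0=1,\sigma_1,\dots$ and $\theta_1,\theta_2,\dots$ recursively so that, for all such $x,a,b$,
\begin{equation}\label{orient}
\theta_k\sigma_l\,H[x;a,b]'>0\quad\text{on }U_l,\qquad l\in\{k-1,k\}.
\end{equation}
We order $U_k$ by writing $y\prec y'$ if $\sigma_ky<\sigma_ky'$.

A \emph{shape} is a sequence $(J_k)_{k\ge1}$ of finite intervals of positive integers, each with at least two elements, whose endpoints are non-decreasing and tend to infinity, and with $J_k\cap J_{k+1}\ne\emptyset$. We put $J_0:=\emptyset$. \emph{Windows} are open intervals $I_k$ with $z_k\in I_k\subset U_k$.

\begin{Definition}
Given a shape and windows, a wall consists of points $a_{k,j},b_{k,j}\in I_k$, for $k\ge0$ and $j\in J_k\cup J_{k+1}$, such that
\begin{equation}\label{row}
\cdots\preceq a_{k,j}\preceq b_{k,j}\preceq a_{k,j+1}\preceq b_{k,j+1}\preceq\cdots.
\end{equation}
These points are the targets of row $k$, and $B_{k,j}:=\{a_{k,j},b_{k,j}\}$ is a block. A source is a pair $s=(k,j)$ with $j\in J_k$; it lies in layer $k$ and column $j$. We put $B(s):=B_{k-1,j}\cup B_{k,j}$, and call the pairs $(s,y)$ with $y\in B(s)$ the entries of the wall.
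\end{Definition}

The point of the next result is that the windows are chosen before the wall. Inside them, the positions of the targets and the equalities in \eqref{row} remain entirely at our disposal.

\begin{Proposition}\label{prop:wall}
For every shape there are windows with the following property. For every wall there are distinct points $x_s$, with $x_{k,j}\in O_k$, $x_s$-curves $q_s$, and a function $\psi$ on the targets, such that
\[
q_s\le\psi\ \text{ on all targets, with equality exactly on }B(s).
\]
Moreover $|\psi-\psi_k|\le\eta_k$ on row $k$. If $s,\tilde s$ lie in layers $k$ or $k+1$, and the column of $s$ is smaller than that of $\tilde s$, then $\sigma_kq_s'<\sigma_kq_{\tilde s}'$ on $I_k$.
\end{Proposition}

\begin{proof}
\emph{Step 1: a model with windows of length zero.} For $x\in O_k$, consider the $x$-curve with values $\psi_{k-1},\psi_k$ at $z_{k-1},z_k$. The $x$-derivatives of its slopes at these two points are the values there of $H[x;z_{k-1},z_k]'$.

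Let $P_0^t$ be the affine function with value $\psi_0$ at $z_0$ and slope $Q_1'(z_0)+t$. Recursively, for $t$ in a neighborhood of $0$ depending on $k$, there is a unique $\xi_k(t)\in O_k$ for which the above curve has tangent $P^t_{k-1}$ at $z_{k-1}$. Call this curve $Q_k^t$, and let $P_k^t$ be its tangent at $z_k$. These objects are continuous in $t$, and $Q_k^0=Q_k$. By \eqref{orient}, $\xi_k(t)$ is strictly monotone and $\sigma_k(P_k^t)'$ is strictly increasing in $t$.

Each column $j$ belongs to finitely many $J_k$. We can therefore choose $t_1<t_2<\dots<0$ so that, whenever $j\in J_k$, the curve $Q_k^{t_j}$ is defined and $|Q_k^{t_j}-Q_k|\le\eta_k/2$ on $U$. The \emph{model} consists of
\[
\bar x_{k,j}:=\xi_k(t_j),\qquad\bar q_{k,j}:=Q_k^{t_j},\qquad\bar p_{k,j}:=P_k^{t_j}.
\]
Distances to the model are measured through the coefficients for an affine function, and through $x$ and the coefficients of $q-c(x,\cdot)$ for an $x$-curve $q$.

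\emph{Step 2: passing from row $k$ to row $k-1$.} The \emph{secant} of a function on a block is its affine interpolant there, or its tangent if the block is a single point. Put $m_{k,j}:=(b_{k,j}+a_{k,j+1})/2$. A \emph{profile} of row $k$ is a family of affine functions $p_{k,j}$, $j\in J_k\cup J_{k+1}$, in which $p_{k,j}$ and $p_{k,j+1}$ agree at $m_{k,j}$.

We claim that for $k\ge1$ and $\eps>0$ there is $\eps'>0$ with the following property. Suppose that $|I_{k-1}|,|I_k|\le\eps'$, and that a profile of row $k$ is within $\eps'$ of the model. Then there are $x_{k,j}$-curves $q_{k,j}$, $j\in J_k$, and a profile of row $k-1$, all within $\eps$ of the model, such that
\begin{equation}\label{secant}
q_{k,j}\text{ has secant }p_{k,j}\text{ on }B_{k,j},\text{ and secant }p_{k-1,j}\text{ on }B_{k-1,j}.
\end{equation}
Once $x=x_{k,j}$ is chosen, \eqref{secant} determines $q_{k,j}$ and $p_{k-1,j}$. They tend to the model as $x\to\bar x_{k,j}$ and $\eps'\to0$, uniformly over all walls. For the smallest $j\in J_k$ take $x=\bar x_{k,j}$. For each following $j$ we must solve for $x$ the equation
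\[
p_{k-1,j}(m_{k-1,j-1})-p_{k-1,j-1}(m_{k-1,j-1})=0 .
\]
By induction on $j$, as $\eps'\to0$ its left side converges uniformly on $O_k$ to
\[
F(x)=c(x,z_{k-1})-c(x,z_k)-c_y(x,z_k)(z_{k-1}-z_k)+\bar p_{k,j}(z_{k-1})-\psi_{k-1}.
\]
We have $F(\bar x_{k,j})=0$ and $\frac{d}{dx}F=(z_k-z_{k-1})H[x;z_{k-1},z_k]'(z_k)\ne0$. The intermediate value theorem gives a solution which tends to $\bar x_{k,j}$. For the remaining columns $j\in J_{k-1}\setminus J_k$, give $p_{k-1,j}$ the slope of the model and determine its intercept from the profile condition. These functions also tend to the model, because all $\bar p_{k-1,j}$ agree at $z_{k-1}$. The claim follows.

\emph{Step 3: choice of the windows.} Let $2\gamma_k>0$ be the smallest gap between the slopes of the $\bar p_{k,j}$, $j\in J_k\cup J_{k+1}$. Take a decreasing positive sequence $(\eps_k)_{k\ge0}$. Suppose that $|I_k|\le\eps_{k+1}$, that the profile of row $k$ is within $\eps_k$ of the model, and that the curves of layer $k$ are within $\eps_{k-1}$ of the model. If each $\eps_k$ is below a threshold depending only on the model, then the $x_{k,j}$ are distinct points of $O_k$, and
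\begin{gather}
|q_{k,j}-Q_k|\le\eta_k\text{ on }U,\qquad|p_{k,j}-\psi_k|\le\eta_k\text{ on }I_k,\label{close1}\\
\sigma_k(p_{k,j+1}'-p_{k,j}')\ge\gamma_k,\qquad|q_s'-p_{k,j}'|<\gamma_k/2\text{ on }I_k,\label{close2}
\end{gather}
the last inequality holding for the sources $s=(k,j)$ and $s=(k+1,j)$, when present. Choose the $\eps_k$ successively below these thresholds, with $\eps_k$ at most the number $\eps'$ which Step 2 associates with $k$ and $\eps_{k-1}$. Then take $I_k$ of length at most $\eps_{k+1}$, and so short that every wall has a profile of row $k$ within $\eps_k$ of the model. The latter is achieved by using the slopes of the model, as at the end of Step 2.

Now fix a wall. Starting from such a profile of row $K$ and applying Step 2 repeatedly, we obtain profiles and curves for all $k\le K$. Let $K\to\infty$ and extract a diagonal subsequence. We get profiles and curves for all $k$ which satisfy \eqref{secant}--\eqref{close2}.

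\emph{Step 4: the contact sets.} On row $k$ define $\psi:=\max_jp_{k,j}$. By \eqref{close2}, the difference $p_{k,j+1}-p_{k,j}$ increases for the order $\prec$, and it vanishes at $m_{k,j}$. Hence $\psi=p_{k,j}$ on $B_{k,j}$, and \eqref{secant} gives $q_s=\psi$ on $B(s)$.

Let $s$ be $(k,j)$ or $(k+1,j)$, and let $y\succ b_{k,j}$ be a target of row $k$. Then $y\succeq a_{k,j+1}$, so that
\[
\psi(y)-p_{k,j}(y)\ge\gamma_k|y-m_{k,j}|\ge\frac{\gamma_k}2|y-b_{k,j}|>q_s(y)-p_{k,j}(y).
\]
Targets $y\prec a_{k,j}$ are treated in the same way. On the rows which $B(s)$ does not meet, $q_s<\psi$ follows from \eqref{margin} and \eqref{close1}. The last two assertions follow from \eqref{close1} and \eqref{close2}.
\end{proof}

\section{Realization of compact convex sets}\label{sect:real}

A \emph{circulation} of a wall is a real function $\omega$ on its entries such that
\[
\sum_y\omega(s,y)=\sum_yy\,\omega(s,y)=0\ \text{ for all }s,\qquad\sum_s\omega(s,y)=0\ \text{ for all }y .
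\]
All these sums are finite. The difference of two martingale plans with the same marginals, both carried by the points $(x_s,y)$, $y\in B(s)$, is a circulation. Note that the definition involves neither $c$ nor the $x_s$.

We first rewrite circulations in a form which can be read one row at a time. A \emph{run} is a family of affine functions $(\ell_{k,j})_{k,j\ge0}$ such that:
\begin{enumerate}
\item[(R1)] $\ell_{k,j}=0$ unless both $j$ and $j+1$ belong to $J_k$;
\item[(R2)] if $B_{k,j}$ is a single point $v$, then $\ell_{i,j-1}(v)=\ell_{i,j}(v)$ for $i=k,k+1$;
\item[(R3)] $\ell_{k+1,j}=\ell_{k,j}$, except when $b_{k,j}=a_{k,j+1}=w$, in which case we only require $\ell_{k+1,j}(w)=\ell_{k,j}(w)$.
\end{enumerate}
For a finitely supported signed measure $\alpha$, put $\widehat\alpha(t):=\int(t-y)\,\alpha(dy)$. On a block of two points, $\alpha\mapsto\widehat\alpha$ is a bijection onto the affine functions. On a block $\{v\}$, it is a bijection onto the affine functions which vanish at $v$.

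\begin{Lemma}\label{lem:run}
Circulations and runs are in linear bijection. For $s=(k,j)$, the restrictions of $\omega(s,\cdot)$ to $B_{k,j}$ and of $-\omega(s,\cdot)$ to $B_{k-1,j}$ both have transform $\ell_{k,j}-\ell_{k,j-1}$.
\end{Lemma}

\begin{proof}
Let $\omega$ be a circulation. The conditions at $s=(k,j)$ say that these two restrictions have the same transform $f_{k,j}$. Put $f_{k,j}=0$ for $j\notin J_k$, and $\ell_{k,j}:=\sum_{i\le j}f_{k,i}$. Then (R2) holds.

Fix a row $k$. Let $\alpha_j$ and $\beta_j$ be the restrictions to $B_{k,j}$ of $\omega((k,j),\cdot)$ and $-\omega((k+1,j),\cdot)$, taken to be zero for absent sources. The conditions at the targets say that $\sum_j(\beta_j-\alpha_j)=0$. Therefore
\[
\chi_j:=\sum_{i\le j}(\beta_i-\alpha_i)=-\sum_{i>j}(\beta_i-\alpha_i)
\]
is a multiple of $\delta_w$ if $b_{k,j}=a_{k,j+1}=w$, and is zero otherwise. Since $\widehat\chi_j=\ell_{k+1,j}-\ell_{k,j}$, we get (R3). By induction on $k$ we also get $\sum_jf_{k,j}=0$, which gives (R1).

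Conversely, given a run, (R2) allows us to define $\omega$ uniquely by the formula in the statement, and the conditions at the sources hold. In row $k$, (R3) gives measures $\chi_j$ carried by $B_{k,j}\cap B_{k,j+1}$ with $\widehat\chi_j=\ell_{k+1,j}-\ell_{k,j}$. The measures $\beta_j-\alpha_j$ and $\chi_j-\chi_{j-1}$ are carried by $B_{k,j}$ and have the same transform, so they are equal. Summing over $j$ gives the conditions at the targets.
\end{proof}

We think of $k$ as time, and of $\ell_j$ as a \emph{register} which holds an affine function. It is \emph{active} while $j,j+1\in J_k$. In the situation of (R2) we say that $\ell_{j-1}$ and $\ell_j$ are \emph{tied at $v$}. In the exceptional case of (R3) we say that $\ell_j$ is \emph{released at $w$}. A row in which all inequalities \eqref{row} are strict is \emph{idle}. It leaves all registers unchanged.

Fix an infinite set of rows, called \emph{useful}, along which $z_k$ is monotone and $\sigma_k$ is constant. This set depends only on the ladder. All other rows will be idle.

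\begin{Lemma}\label{lem:instr}
Consider a stretch of rows which contains seven useful rows and on which $J_k$ is constant. Let $\ell_j$ be active. The targets in these rows can be chosen so as to perform either of the following instructions, leaving all registers other than $\ell_j$ unchanged.
\begin{enumerate}
\item[\rm(i)] Reset: $\ell_j$ receives an arbitrary new value.
\item[\rm(ii)] Test, for a given non-zero linear form $\phi$: the run can be continued if and only if $\phi(\ell_{j+1}-\ell_{j-1})=0$, and $\ell_j$ is overwritten by a linear function of $\ell_{j-1},\ell_{j+1}$.
\end{enumerate}
The intermediate values of the registers and the corresponding values of $\omega$ are uniquely determined linear functions of the initial registers and, in {\rm(i)}, of the new value. Their norms are bounded by a constant which depends on the stretch, the shape and the windows, but not on $\phi$.
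\end{Lemma}

\begin{proof}
We specify only the equalities in \eqref{row}. The other targets are spaced evenly in the remaining parts of the window.

(i) Release $\ell_j$ at points $w\ne\tilde w$ in two different rows. Any old value and any new value are joined by exactly one intermediate value, namely the affine function which agrees with the former at $w$ and with the latter at $\tilde w$.

(ii) Use the first two useful rows to reset $\ell_j$. Put $d:=\ell_{j+1}-\ell_{j-1}$ and $e:=\ell_j-\ell_{j-1}$. In the next five useful rows, proceed as follows:
\begin{enumerate}
\item tie $\ell_j$ to $\ell_{j-1}$ at $v_1$ and to $\ell_{j+1}$ at $v_2$, where $v_1\prec v_2$;
\item release $\ell_j$ at $w$;
\item tie $\ell_j$ to $\ell_{j-1}$ at $r$;
\item release $\ell_j$ at $\tilde w$;
\item tie $\ell_j$ to $\ell_{j-1}$ at $v_3$ and to $\ell_{j+1}$ at $v_4$, where $v_3\prec v_4$.
\end{enumerate}
The three successive values of $e$ are then forced to be
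\[
e_1(t)=d(v_2)\frac{t-v_1}{v_2-v_1},\qquad e_2(t)=e_1(w)\frac{t-r}{w-r},\qquad e_3(t)=d(v_4)\frac{t-v_3}{v_4-v_3}.
\]
The only remaining condition is $e_2(\tilde w)=e_3(\tilde w)$. It reads $d(v_2)=\rho\,d(v_4)$, with
\[
\rho=\frac{v_2-v_1}{v_4-v_3}\cdot\frac{\tilde w-v_3}{w-v_1}\cdot\frac{w-r}{\tilde w-r}.
\]
The five windows have the same orientation and are arranged monotonically. So the first factor is positive and the other two are negative, whence $\rho>0$. If instead the third and fourth rows are left idle, the condition is $e_1(w)=e_3(w)$. It has the same form, with
\[
\rho=\frac{v_2-v_1}{v_4-v_3}\cdot\frac{w-v_3}{w-v_1}<0.
\]
Fix $v_2,w,r,\tilde w,v_4$. By moving $v_1$ towards $v_2$, or $v_3$ towards $v_4$, we obtain every $\rho\ne0$. Up to a factor, we thus obtain every form $\phi$ except the evaluations at $v_2$ and $v_4$. A second choice of $v_2,v_4$, disjoint from the first, covers these exceptions.

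The projective line of forms is compact. It is therefore covered by these two choices with $\rho$ restricted to a compact subset of $\R\setminus\{0\}$. For such $\rho$, the distances between distinct targets can be kept bounded below. This gives the bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ladder}]
If $C$ is a point, take $\mu=\nu=\delta_0$. We assume that it is not.

\emph{Step 1: a linear system.} A sequence of continuous linear forms separates the points of $C$. We may thus assume that $0\in C\subset\R^\N$. By the Hahn-Banach and Lindel\"of theorems, $C$ is defined by countably many inequalities $f_n(\zeta)\ge-r_n$, where each linear form $f_n$ involves finitely many coordinates $\zeta_m$. Introduce variables $\zeta_{m,n}$ and $w_n$, subject to
\[
\zeta_{m,n}=\zeta_{m,n+1},\qquad w_n=f_n(\zeta_{\cdot,n}),\qquad w_n\ge-r_n .
\]
The solution set is affinely homeomorphic to $C$, and we call it $C$ from now on. After enumerating variables and equations,
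\begin{equation}\label{system}
C=\Big\{u\in\R^\N:\ \sum_j\lambda_{ij}u_j=0\text{ for all }i,\quad u_j\ge\underline u_j\text{ for all }j\Big\},
\end{equation}
where $\underline u_j$ is the minimum of $u_j$ over $C$. Each equation involves finitely many variables, and each variable occurs in finitely many equations. For a polytope we use a finite system, without copies of the variables, and complete it by further variables and equations $u_j=0$.

Choose integer intervals $V_i=\{\alpha_i+1,\dots,\beta_i\}$ containing the variables of equation $i$, with non-decreasing endpoints tending to infinity, $\alpha_1=0$ and $\alpha_{i+1}<\beta_i$. Put $V_0:=\emptyset$. We remain free to multiply each variable by a positive constant, and then to normalize the equations so that $|\lambda_{ij}|\le1$. This does not affect the $V_i$. The constants will be fixed in Step 3.

\emph{Step 2: the wall.} The rows are grouped into rounds, one for each equation. During round $i$ we take $J_k=\{8\alpha_i+1,\dots,8\beta_i+2\}$. Row $0$ and the rows at which $J_k$ changes are idle, and at least two idle rows follow each instruction.

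Write $R_n:=\ell_{2n}$. The odd registers serve only to perform tests between $R_n$ and $R_{n+1}$. We identify an affine function with the pair formed by its slope and its intercept, and denote the two coordinate forms by $\phi_1,\phi_2$. The variable $u_j$ is given the registers $R_{4j-3},\dots,R_{4j}$, which are zero when they become active. The two registers $R_{4\alpha_i}$ and $R_{4\beta_i+1}$ are inactive, hence zero. Round $i$ consists of the following instructions.
\begin{enumerate}
\item For $j\in V_i\setminus V_{i-1}$, reset $R_{4j-3}$ and test it against $R_{4j-2}=0$ with $\phi_2$. Then $R_{4j-3}=(u_j,0)$, where $u_j$ is a new free parameter.
\item For each pair $R_{2n-1},R_{2n}$ with $2\alpha_i<n\le2\beta_i$, reset $R_{2n}$ and test the pair with $\phi_1$. Then reset $R_{2n-1}$, and test the pair with $\phi_1$ and with $\phi_2$.
\item For $j\in V_i$, test $R_{4j-4},R_{4j-3}$ with $\phi_2-\lambda_{ij}\phi_1$, and test $R_{4j-2},R_{4j-1}$ with $\phi_2$. Then test $R_{4\beta_i},R_{4\beta_i+1}$ with $\phi_2$.
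\item Reset all registers which will be inactive in the next round. By (R1), their new values must be zero.
\end{enumerate}
The second item preserves the first coordinate of $R_{2n-1}$, copies it to $R_{2n}$, and gives the pair a new common second coordinate $h_n$. By induction over the rounds, we have at that moment
\[
R_{4j-3}=R_{4j-2}=(u_j,h_{2j-1}),\qquad R_{4j-1}=R_{4j}=(0,h_{2j}),\qquad j\in V_i .
\]
The tests of the third item are passed exactly when
\[
h_{2j-1}=h_{2j}=\sum_{m\le j}\lambda_{im}u_m\quad(j\in V_i),\qquad\text{and}\qquad\sum_m\lambda_{im}u_m=0 .
\]
All other values are determined by Lemma \ref{lem:instr}. Hence Lemma \ref{lem:run} gives a linear bijection $u\mapsto\omega^u$ from the solutions of the equations in \eqref{system} onto the circulations.

Consider a layer between two idle rows, just after $u_j$ has been introduced in the first item. The registers $R_{4j-3}=(u_j,0)$ and $R_{4j-2}=0$, and the odd register between them, are fixed multiples of $u_j$. So for one of the two sources $s$ in between, $\omega^u(s,\cdot)$ is $u_j$ times a fixed non-zero vector with sum zero. We \emph{mark} an entry $e_j$ of this source for which
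\begin{equation}\label{mark}
\omega^u(e_j)=\kappa_ju_j,\qquad\kappa_j>0 .
\end{equation}
A source has at most one marked entry, and if it has one, both its blocks have two points.

\emph{Step 3: the marginals.} The number of instructions in each round depends only on the $V_i$. So the shape, and with it the windows of Proposition \ref{prop:wall}, can be fixed before the variables are scaled. For any scaling we build the wall above and take $x_s,q_s,\psi$ from Proposition \ref{prop:wall}. We identify the entry $(s,y)$ with the point $(x_s,y)$.

Give each entry $e$ the mass $-\min_{u\in C}\omega^u(e)$, which is non-negative as $0\in C$. Then, for each source $s$, add mass at one unmarked entry so that the resulting masses $\pi$ satisfy $\sum_y\pi(s,y)(y-x_s)=0$. This is possible since $s$ has unmarked entries on both sides of $x_s$. As $O_k$ is at positive distance from $U_{k-1}\cup U_k$, it multiplies the mass of $s$ by at most a constant depending on its layer.

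Every active register is overwritten in each round. Since $|\lambda_{ij}|\le1$, the bound in Lemma \ref{lem:instr} yields constants $A_i$, \emph{independent of the scaling}, such that
\begin{equation}\label{mass}
\sum_{(s,y)\text{ in round }i}(1+|\psi(y)|)\Big(\pi(s,y)+\max_{u\in C}|\omega^u(s,y)|\Big)\le A_i\max_{j\in V_{i-1}\cup V_i}\ \max_{u\in C}|u_j| .
\end{equation}
Each $j$ belongs to finitely many $V_i$. We may therefore fix the scaling so that the right side is at most $2^{-i}$ for all $i$. The total mass $Z$ of $\pi$ is then finite. It is positive because a non-zero circulation has a negative value. Thus $\pi/Z$ is a martingale plan. Its marginals $\mu,\nu$ are purely atomic and compactly supported, and $\psi$ is $\nu$-integrable. For a polytope the right side of \eqref{mass} vanishes for large $i$, so $\mu,\nu$ are finitely supported.

\emph{Step 4: the optimal plans.} By Lemma \ref{lem:dual} and Proposition \ref{prop:wall}, a plan in $\Mc(\mu,\nu)$ is optimal if and only if it is carried by the entries. These plans are exactly the non-negative measures of the form $(\pi+\omega^u)/Z$. If $u\in C$, then $\pi+\omega^u\ge0$ by construction. Conversely, \eqref{mark} gives $(\pi+\omega^u)(e_j)=\kappa_j(u_j-\underline u_j)$, so non-negativity forces $u\in C$. Hence $u\mapsto(\pi+\omega^u)/Z$ is an affine bijection from $C$ onto $\Mc_c^*(\mu,\nu)$. Each value of $\omega^u$ depends on finitely many coordinates of $u$, so by \eqref{mass} the map is continuous in total variation. Since $C$ is compact, it is a homeomorphism for the weak topology.
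\end{proof}

\section{Monotone transport plans which are not optimal}\label{sect:monotone}

Our last result should be compared with Remark \ref{rem:SM}. It applies to all the functions of Theorem \ref{thm:main}, and shows that ladders also have consequences for marginals without atoms.

\begin{Theorem}\label{thm:monotone}
Assume that $c$ admits a ladder, and let $N\in\N$. Then there are compactly supported $\mu,\nu$ with bounded densities, and a plan $\P\in\Mc(\mu,\nu)$ concentrated on two graphs, which is $N$-monotone but not optimal. In particular, $\Mc(\mu,\nu)$ contains more than one $N$-monotone plan.
\end{Theorem}

\begin{proof}
\emph{Step 1: a long improving circulation.} Take $K\ge2$ with $2K>N$, and a shape with $J_k=\{1,2\}$ for $1\le k\le K+1$. Apply Proposition \ref{prop:wall} to a wall whose only equalities are $b_{k,1}=a_{k,2}=:w_k$ for $k\in\{0,1,K\}$. We keep the set $\Sc$ of the $2K$ sources in layers $1,\dots,K$, and the targets in rows $0,\dots,K$. By Lemma \ref{lem:run}, the circulations carried by $\Sc$ are described by
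\[
\ell_{1,1}(w_0)=0,\qquad\ell_{1,1}(w_1)=\ell_{2,1}(w_1),\qquad\ell_{2,1}=\dots=\ell_{K,1},\qquad\ell_{K,1}(w_K)=0 .
\]
They are the multiples of a single circulation $\omega$, which is non-zero at every source of $\Sc$.

Put $G:=\sum\omega(s,y)c(x_s,y)$. We have $G=0$, since $q_s=\psi$ on $B(s)$. For $s=(1,1)$, the measure $\omega(s,\cdot)$ has support $\{w_0,a_{1,1},w_1\}$. Hence, by \eqref{orient},
\[
\partial G/\partial x_s=\omega(s,a_{1,1})\,H[x_s;w_0,w_1](a_{1,1})\ne0 .
\]
We move this point $x_s$ slightly, so that $G>0$.

Fix $r\in\Sc$. Consider the linear map which sends a function $f$ on the targets and affine functions $(L_s)_{s\ne r}$ to the vector $\big(f(y)-L_s(y)\big)_{s\ne r,\,y\in B(s)}$. A vector orthogonal to its range is a circulation vanishing at $r$, hence zero. So the map is onto, and the move can be compensated by small changes of $\psi$ and of the affine parts of the curves. If the move is small enough, we obtain for each $r$ a function $\psi^r$ and $x_s$-curves $q_s^r$, $s\ne r$, such that $q_s^r\le\psi^r$ with equality exactly on $B(s)$. At the targets, these curves retain the order of slopes stated in Proposition \ref{prop:wall}.

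\emph{Step 2: two-point kernels.} Below, an integral of $H$ from $x$ to $\tilde x$ is understood as $c(\tilde x,\cdot)-c(x,\cdot)$ minus the integral of the affine interpolants. It is thus defined on all of $U$, and is uniformly small there when $\tilde x$ is close to $x$.

Split each $s\in\Sc$ into two \emph{halves} $i$, at points $x_i$ close to $x_s$, one on each side. If $s$ lies in layer $k$ and $\theta_k(x_i-x_s)>0$, let $B(i)$ consist of the points $b_{k-1,j},b_{k,j}$ of its two blocks. For the other half, let $B(i)$ consist of $a_{k-1,j},a_{k,j}$. For $s\ne r$ put
\[
q_i^r:=q_s^r+\int_{x_s}^{x_i}H[x;B(i)]\,dx .
\]
By \eqref{orient}, the integral is negative on $B(s)\setminus B(i)$. So for $x_i$ close enough to $x_s$, the $x_i$-curve $q_i^r$ satisfies $q_i^r\le\psi^r$, with equality exactly on $B(i)$.

Let $y$ be a target of row $l$. We compare the numbers $\sigma_l(q_i^r)'(y)$ for the halves with $y\in B(i)$. For halves in different columns, they are ordered as the columns are. For halves in the same column $j$, subtract from $(q_i^r)'(y)$ the slope of the secant of $\psi^r$ on $B_{l,j}$, which is also the secant of $q_s^r$. The result does not depend on $r$, and is strictly monotone in $x_i$ by \eqref{orient}. We choose the $x_i$ so that these results are distinct. Then the halves meeting $y$ have distinct integer ranks $n_i(y)$, independent of $r$, along which $\sigma_l(q_i^r)'(y)$ strictly increases.

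\emph{Step 3: spreading the atoms.} Let $\eps>0$ be small. For a half $i$ in layer $k$, a target $y\in B(i)$ in row $l$, and $\tau\in[0,1]$, put
\[
x_i(\tau):=x_i+\theta_k\eps\tau,\qquad y_i(\tau):=y+\sigma_l\eps\,(2n_i(y)+\tau).
\]
Let $B(i,\tau)$ be the pair of points so obtained from $B(i)$. Define $\P$ by choosing $(i,\tau)$ uniformly and sending $x_i(\tau)$ to $B(i,\tau)$ with the martingale weights. It is concentrated on two graphs, and its marginals have bounded densities.

Fix $r$ and discard its two halves. For each target $y$, in row $l$ say, choose numbers $\beta_i(y)$ such that among the lines
\[
\zeta\longmapsto\beta_i(y)+\sigma_l(q_i^r)'(y)\,\zeta,\qquad B(i)\ni y,
\]
the one with index $i$ is strictly the largest on $[2n_i(y),2n_i(y)+1]$. As the slopes increase with the rank, it suffices to let consecutive lines cross between the corresponding intervals. Let $L_i$ be the affine function equal to $\beta_i$ on $B(i)$, and define the $x_i(\tau)$-curves
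\[
q_{i,\tau}:=q_i^r+\eps L_i+\theta_k\eps\int_0^\tau H[x_i(t);B(i,t)]\,dt .
\]
We claim that, for small $\eps$, the largest of all these curves at $y_i(\tau)$ is $q_{i,\tau}$. There are three comparisons to make.
\begin{itemize}
\item By \eqref{orient}, the function $t\mapsto q_{i,t}(y_i(\tau))$ increases for $t<\tau$ and decreases for $t>\tau$.
\item For every half $\tilde\imath$ with $y\in B(\tilde\imath)$ we have, uniformly in $t$ and in bounded $\zeta$,
\[
q_{\tilde\imath,t}(y+\sigma_l\eps\zeta)=\psi^r(y)+\eps\big(\beta_{\tilde\imath}(y)+\sigma_l(q_{\tilde\imath}^r)'(y)\zeta\big)+o(\eps).
\]
So the curves with $\tilde\imath\ne i$ are smaller at $y_i(\tau)$.
\item If $y\notin B(\tilde\imath)$, then $q_{\tilde\imath}^r(y)<\psi^r(y)$, and this gap persists for small $\eps$.
\end{itemize}
Let $\Gamma$ be the union of the sets $\{x_i(\tau)\}\times B(i,\tau)$. Since $2K>N$, any $N$ points of $\Gamma$ avoid both halves of some $r\in\Sc$. Lemma \ref{lem:dual}, with $\psi$ the supremum of the curves associated with this $r$, shows that $\Gamma$ is $N$-monotone.

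\emph{Step 4: failure of optimality.} Let each $x_i$ tend to the corresponding $x_s$, and let $\eps\to0$, through admissible values. The plans $\P$ converge to a martingale plan $\pi$ which charges every entry of every source in $\Sc$. For small $t>0$, the plan $\pi+t\omega$ has the same marginals, and its performance is larger by $tG>0$. So $\pi$ is not optimal. By Theorem \ref{thm:known}(iii), one of the plans $\P$ is not optimal. An optimizer for its marginals is a second $N$-monotone plan, by Theorem \ref{thm:known}(i).
\end{proof}

\end{document}
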